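# Inverse theorems for the weak rescaled pure greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the weak rescaled pure greedy algorithm (WRPGA) is known to be bounded by a $K$-functional. We ask whether, conversely, fast convergence forces the $K$-functional to decay. For every dictionary and every weakness parameter $t>0$, we prove that the WRPGA converges at a polynomial rate if and only if the target lies in an interpolation class $\mathcal B_p$ with $p<2$. The exponents in the two directions do not match. The rate $\mathcal O(m^{-1/2})$ implies membership in $\mathcal B_p$ for all $p>1$, whereas the rate $m^{-1/2+o(1)}$ implies it for $p>(2+t)/(1+t)$. This threshold is sharp, even when $m^{-1/2}$ is multiplied by an arbitrarily slowly growing factor. If the weakness sequence tends to zero, no class $\mathcal B_p$ is implied. For uniformly bounded dictionaries, we also characterize the regression functions that the early-stopped WRPGA learns at a polynomial rate.

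**Keywords:** Rescaled pure greedy algorithm; Inverse theorem; Weakness sequence; $K$-functional; Learning rate

## 1 Introduction

Greedy algorithms build sparse approximants from a dictionary $\mathcal D$ one element at a time, see [1–3]. Petrova [4] found that the pure greedy algorithm (PGA) attains the optimal rate $\mathcal O(m^{-1/2})$ on the class $\mathcal A_1(\mathcal D)$ once each iterate is multiplied by the best scalar $s_m$. The weak version of this method, the WRPGA, was studied further in [5, 6]. Guo, Liu and Ye [7] bounded its error by the $K$-functional of the pair $(\mathcal H,\mathcal A_1(\mathcal D))$ and derived learning rates under priors of interpolation type. For a constant weakness parameter, their bound gives

$$K(f,u)=\mathcal O(u^{\theta})\quad\Longrightarrow\quad \|f-f_m\|=\mathcal O(m^{-\theta/2}).$$

All these results are direct estimates. We study the opposite direction: what does the convergence rate of the WRPGA reveal about $f$?

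For thresholding in a basis, such questions lead to the maximal spaces of [8]. For redundant dictionaries, inverse theorems usually rest on a Bernstein inequality. Gribonval and Nielsen [9] obtained such inequalities under restricted isometry assumptions and showed that they fail in general. The PGA needs no such assumption. Its coefficients are never revised, so the Cauchy–Schwarz inequality on dyadic blocks shows that the rate $m^{-\theta/2}$, $\theta<1$, implies $K(f,u)=\mathcal O(u^\theta)$. At the other extreme, Siegel and Xu [10, Proposition 1] showed that three steps of the orthogonal greedy algorithm (OGA) can produce an arbitrarily large $\mathcal A_1$ norm. In the WRPGA the old coefficients are multiplied by products $s_k\cdots s_m$, and the decrease of the error alone bounds these only by $\exp(C\sqrt m)$. We know of no earlier inverse theorem for this algorithm.

We prove that greedy selection keeps the coefficients polynomially bounded for every dictionary, and that polynomial growth does occur. For the rescaled pure greedy algorithm (RPGA), that is, for $t=1$, the consequences are as follows.

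- Some polynomial rate holds if and only if $K(f,u)=\mathcal O(u^\theta)$ for some $\theta>0$.
- The rate $\mathcal O(m^{-1/2})$ gives every $\theta<1$.
- The rate $m^{-1/2+o(1)}$ gives every $\theta<1/3$. The value $1/3$ cannot be increased, even for the rate $\mathcal O(m^{-1/2}\log\log m)$.

For the upper bounds we expand each iterate in the dictionary elements selected *after* it, and then apply the comparison argument of [1] to these expansions. For the lower bounds we prescribe a run first and read off the dictionary from it. This general strategy comes from the lower bounds for the PGA in [11, 12], although the construction here is different.

Section 2 fixes the notation. Section 3 states the main theorems on the coefficients, and Sect. 4 proves them. In Sect. 5 we deduce the inverse theorems and the application to learning.

## 2 Preliminaries

### 2.1 Weak rescaled pure greedy algorithm

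Let $\mathcal H$ be a real separable Hilbert space. A dictionary $\mathcal D$ is a symmetric set of unit vectors with dense span. Let $\|\cdot\|_{\mathcal A_1}=\|\cdot\|_{\mathcal A_1(\mathcal D)}$ be the gauge of its closed convex hull, and let $\mathcal A_1$ be the space on which this gauge is finite. Put

$$K(f,u)=\inf_{h\in\mathcal A_1}\{\|f-h\|+u\|h\|_{\mathcal A_1}\}.$$

For $1<p<2$ and $1/p=(1+\theta)/2$, the class $\mathcal B_p=[\mathcal H,\mathcal A_1]_{\theta,\infty}$ consists of all $f$ with $K(f,u)=\mathcal O(u^\theta)$ as $u\to0$.

Let $f\ne0$ and $t_k\in(0,1]$. We write $r_k=f-f_k$ and $e_k=\|r_k\|$.

**WRPGA$(\{t_k\},\mathcal D)$:**

*Step 0:* Put $f_0=0$.

*Step $k\ge1$:* Choose $\varphi_k\in\mathcal D$ with

$$\langle r_{k-1},\varphi_k\rangle\ge t_k\sup_{\varphi\in\mathcal D}|\langle r_{k-1},\varphi\rangle|,\tag{1}$$

and set

$$\lambda_k=\langle r_{k-1},\varphi_k\rangle,\qquad \hat f_k=f_{k-1}+\lambda_k\varphi_k,\qquad s_k=\frac{\langle f,\hat f_k\rangle}{\|\hat f_k\|^2},\qquad f_k=s_k\hat f_k.\tag{2}$$

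A *run* is any sequence obtained in this way. If $r_{k-1}=0$, then $\lambda_k=0$ and $s_k=1$. We have $s_1=1$, and $s_k>1/2$ because $\|f-\hat f_k\|<\|f\|$. Since $\langle r_k,f_k\rangle=0$,

$$e_{k-1}^2-e_k^2=\lambda_k^2+(s_k-1)^2\|\hat f_k\|^2,\tag{3}$$

$$2\langle r_j,f_k\rangle=e_j^2-e_k^2+\|f_k-f_j\|^2\qquad(j,k\ge0).\tag{4}$$

By (3) and the Cauchy–Schwarz inequality,

$$\sum_{2^j\le k<2^{j+1}}\lambda_k\le 2^{j/2}e_{2^j-1}.\tag{5}$$

The direct estimate [7, inequality (22)] states that

$$e_m^2\le\|f-h\|^2+4\|h\|_{\mathcal A_1}^2\Big(\sum_{k=1}^m t_k^2\Big)^{-1}\qquad(h\in\mathcal A_1).\tag{6}$$

### 2.2 Least squares regression

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be independent samples from a probability measure $\rho$ on $X\times[-B,B]$, with regression function $f_\rho$. Take $\mathcal H=L^2_{\rho_X}$, $\mathcal D=\{\pm g_j\}_{j\ge1}$ and $\mathcal D_N=\{\pm g_j\}_{j\le N}$. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, and fix $a\ge1$.

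We apply the WRPGA to $y=(y_i)$ in this inner product, using the elements $g/\|g\|_n$ with $g\in\mathcal D_{\lfloor n^a\rfloor}$ and $\|g\|_n\neq0$. The $k$th iterate, viewed as a function on $X$, is denoted by $f_{\mathbf z,k}$. The run is unchanged if $y$ is replaced by its projection onto the span of these elements.

Following [1, 7], $\|f\|_{\mathcal A_{1,r}}$ is the least $M$ such that, for every $N$, some $h\in\operatorname{Span}\mathcal D_N$ satisfies $\|h\|_{\mathcal A_1(\mathcal D_N)}\le M$ and $\|f-h\|\le MN^{-r}$. The priors used there are $\mathcal B_{p,r}=[\mathcal H,\mathcal A_{1,r}]_{\theta,\infty}$, with $1/p=(1+\theta)/2$.

## 3 Coefficients of the weak rescaled pure greedy algorithm

By (2), $f_m=\sum_{k\le m}\lambda_ks_k\cdots s_m\varphi_k$. Define

$$V_m=\sum_{k=1}^m\lambda_ks_k\cdots s_m,\qquad \Omega_m=\max_{1\le k\le m}\frac{k\,e_{k-1}^2}{\|f\|^2}.$$

Then $\|f_m\|_{\mathcal A_1}\le V_m$ and $1\le\Omega_m\le m$. Our first result replaces the missing Bernstein inequality. The letter $\mathrm e$ denotes Euler's number.

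**Theorem 1** *Suppose that $t_k\ge t>0$ for $k\ge k_0$ and that $\lambda_1\ge\nu\|f\|$ with $\nu>0$. Then, for all $m\ge1$,*

$$V_m\le C\|f\|\,m^{\mathrm e/t}\,\Omega_m\log(3m).\tag{7}$$

*Furthermore, for every $\varepsilon>0$ there is $A=A(t,\varepsilon)$ such that*

$$V_m\le C\|f\|\,m^{1/t+\varepsilon}\,\Omega_m^{A}.\tag{8}$$

*The constants $C$ depend only on $t$, $k_0$, $\nu$ and, in (8), on $\varepsilon$.*

A better bound holds if the $K$-functional is large at all small scales.

**Theorem 2** *Let $\{t_k\}$ be arbitrary and $0<\alpha\le1/2$. If $e_m=\mathcal O(m^{-\alpha})$ and $K(f,u)/u^{2\alpha}\to\infty$ as $u\to0$, then $V_m=\mathcal O(m^{1/2-\alpha+\varepsilon})$ for every $\varepsilon>0$.*

In general, the exponent $1/t$ in (8) cannot be lowered, even if $f_m$ is replaced by any other approximant of comparable accuracy.

**Theorem 3** *Let $t=\limsup t_k\in[0,1]$, with $1/0=\infty$. Let $\omega(m)>0$ be nondecreasing and unbounded, and let $\omega(m)/m$ be nonincreasing with limit $0$. Then there are $\mathcal H$, $\mathcal D$, $f$ and a run of the WRPGA with the following properties.*

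*(i) $e_m^2=\mathcal O(\omega(m)/m)$.*

*(ii) For each $\sigma<1/t$ there are infinitely many $m$ such that, for all $h\in\mathcal A_1$,*

$$\|f-h\|^2\le\frac{\omega(m)}{32m}\quad\Longrightarrow\quad\|h\|_{\mathcal A_1}\ge m^\sigma\omega(m).\tag{9}$$

*If $t_k\equiv1$, this is the only run for $f$ and $\mathcal D$.*

## 4 Proofs of the main results

For Theorems 1 and 2 we normalize $\|f\|=1$ and take $0<\nu\le\lambda_1$. Fix $m$ and a number $R\ge1$, and put $L=\log(3m)$. Define backward

$$q_m=1,\qquad q_{k-1}=q_k/s_k,\qquad M_m=R,\qquad M_{k-1}=\lambda_k+M_k/s_k.$$

**Lemma 4.1** *For $0\le k\le m$ we can write*

$$f_k=q_kf_m+h_k,\qquad \|h_k\|_{\mathcal A_1}\le M_k-q_kR.\tag{10}$$

*Moreover, $M_k\ge\nu$ for $k\ge1$, and*

$$V_m\le C(\nu)\,R\exp\Big(\sum_{k=1}^m\frac{\lambda_k}{M_k}\Big).\tag{11}$$

*Proof* Backward induction with $f_{k-1}=f_k/s_k-\lambda_k\varphi_k$ gives (10). Since $\|f_m\|\le R$, it follows that $M_k\ge\|f_k\|\ge\|f_1\|\ge\nu$ for $k\ge1$. Next,

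$$\frac{M_{k-1}}{q_{k-1}}=\frac{M_k}{q_k}+\frac{\lambda_k}{q_{k-1}}=\frac{M_k}{q_k}\Big(1+\frac{s_k\lambda_k}{M_k}\Big).$$

Hence $R+V_m=M_0/q_0\le R\exp(\sum_k s_k\lambda_k/M_k)$. We have $\|\hat f_k\|\ge1-e_1\ge\nu^2/2$, so (3) yields $\sum\lambda_k^2\le1$ and $\sum(s_k-1)^2\le4\nu^{-4}$. Thus $\sum|s_k-1|\lambda_k/M_k\le2\nu^{-3}$, which proves (11). □

In the next two lemmas we assume the hypotheses of Theorem 1 and take

$$R=2\Omega_mL,\qquad I=\{k:\ k_0\le k\le m,\ 1/(kL)\le\lambda_k\le\nu\}.$$

The indices outside $I$ contribute at most $(k_0+1)/\nu+\nu^{-2}$ to the sum in (11). For $i\in I$,

$$|\langle r_{i-1},f_m\rangle|=|e_{i-1}^2-\langle r_{i-1},r_m\rangle|\le2e_{i-1}^2\le R\lambda_i.$$

Together with (1) and (10), this gives

$$|\langle r_{i-1},f_k\rangle|\le\lambda_iM_k/t\qquad(i\in I,\ 0\le k\le m).\tag{12}$$

For $k\in I$ put

$$\ell_k=\min\{\lambda_j:j\in I,\ j\le k\},\qquad \mu_k=\min\{M_j:j\in I,\ j\ge k\}.$$

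The sequence $\ell_k$ is nonincreasing, $\mu_k$ is nondecreasing, and $\ell_k\le\nu\le\mu_k$. Applying (4) and (12) at indices where the minima are attained, we obtain

$$\sum_{j=i}^k\lambda_j^2\le e_{i-1}^2-e_k^2\le 2\ell_i\mu_k/t\qquad(i,k\in I,\ i\le k).\tag{13}$$

**Lemma 4.2** *We have $\sum_{k\in I}\lambda_k/M_k\le(\mathrm e/t)\log m+C(t)$.*

*Proof* The ratio $T_k=\mu_k/\ell_k$ is nondecreasing and at least $1$. For $j\ge0$, consider the indices with $2^jm<T_k\le2^{j+1}m$, and let $i$ be the first of them. On this group $\mu_k\le2\mu_i$. By (13) and the Cauchy–Schwarz inequality, the group contributes at most

$$\mu_i^{-1}(4m\ell_i\mu_i/t)^{1/2}\le2(t2^j)^{-1/2}.$$

These bounds are summable in $j$.

To the remaining indices, those with $T_k\le m$, assign consecutive intervals of lengths $\lambda_k^2/(\ell_k\mu_k)\ge\lambda_k/M_k$. They fill an interval $[0,J]$, and it suffices to bound $J$. Let $\ell(s)$ and $\mu(s)$ equal $\ell_k$ and $\mu_k$ on the interval assigned to $k$. Put $W=2\mathrm e/t$. We may assume $J>W$. By (13),

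$$\frac1W\int_0^W\ell(s+v)\mu(s+v)\,dv\le \mathrm e^{-1}\ell(s)\mu(s+W)\qquad(0\le s\le J-W).$$

Jensen's inequality for the logarithm gives

$$1\le\frac1W\int_0^W\Big(\log\frac{\ell(s)}{\ell(s+v)}+\log\frac{\mu(s+W)}{\mu(s+v)}\Big)dv.$$

A monotone function $\phi$ satisfies $\int|\phi(s+v)-\phi(s)|\,ds\le v\operatorname{Var}\phi$, where $\operatorname{Var}$ is the total variation. Integrating over $s$, we get

$$J-W\le\frac W2(\operatorname{Var}\log\ell+\operatorname{Var}\log\mu)=\frac W2\operatorname{Var}\log\frac{\mu}{\ell}\le\frac{\mathrm e}{t}\log m.\qquad\square$$

**Lemma 4.3** *Let $0<\delta\le1/4$ and $\kappa=(1+\delta)/((1-2\delta)t)$. Then*

$$\sum_{k\in I}\lambda_k/M_k\le\kappa\log(mL)+C(t,\delta)\log(2\Omega_mL/\nu).$$

*Proof* By (5), $\Theta:=\sum_{k\le m}\lambda_k\le2L\sqrt{\Omega_m}$. The indices with $\mu_k>\Theta$ contribute at most $1$. The others are covered by the blocks

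$$\{k\in I:\mu\le\mu_k<(1+\delta)\mu\},\qquad \mu=\nu(1+\delta)^j\le\Theta,\quad j\ge0.$$

There are at most $1+2\delta^{-1}\log(\Theta/\nu)$ blocks.

Fix a nonempty block, with first index $i_0$ and last index $l$. Then $M_l=\mu_l<(1+\delta)\mu$. Put $w=\ell_l\mu/t$ and $b_i=e_{i-1}^2-e_l^2$. Every $i$ in the block satisfies $\lambda_iM_i\ge tw$. We claim that also

$$(1+\delta)\lambda_iM_i/t\ge(1-\delta)b_i-3w/\delta.\tag{14}$$

*Case 1: $M_i\ge2\mu$.* By (4) and (12), $b_i\le2\lambda_iM_l/t\le(1+\delta)\lambda_iM_i/t$.

*Case 2: $M_i<2\mu$.* Now $M_{i-1}\le\lambda_i+2M_i\le5\mu$. Choose $j\in I$, $j\le l$, with $\lambda_j=\ell_l$. From (12) and (4),

$$|\langle r_{j-1},f_{i-1}-f_l\rangle|\le7w,\qquad\|r_{j-1}-r_l\|^2\le4w.$$

Let $z=\langle r_l,f_{i-1}\rangle=\langle r_l,f_{i-1}-f_l\rangle$. If $z<0$, then (4) gives $\|f_{i-1}-f_l\|^2\le b_i$. Whatever the sign of $z$, we therefore have

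$$z\ge-7w-2\sqrt{wb_i}\ge-\delta b_i-3w/\delta.$$

By (4) and (12), $b_i+z=\langle r_{i-1},f_l\rangle\le(1+\delta)\lambda_iM_i/t$. This proves (14).

The indices of the block with $b_i<3w/\delta^2$ have $\sum\lambda_i^2\le3w/\delta^2$. Since $\lambda_i/M_i\le\lambda_i^2/(tw)$, they contribute at most $3/(t\delta^2)$.

For the other indices, (14) gives $\lambda_i/M_i\le\kappa\lambda_i^2/b_i$. Here $\lambda_i^2/b_i\le1$, and $\lambda_i^2/b_i\le\log(b_i/b_{i'})$ whenever $i'>i$ lies in the block. Also $b_{i_0}\le4w\ell_{i_0}/\ell_l$ by (13). These indices therefore contribute at most $\kappa+\kappa\log(4\ell_{i_0}/\ell_l)$.

Finally, the numbers $\log(\ell_{i_0}/\ell_l)$ sum over all blocks to at most $\log(mL)$. □

*Proof of Theorem 1* Inequality (7) follows from (11) and Lemma 4.2. For (8), choose $\delta$ with $\kappa<1/t+\varepsilon$, apply Lemma 4.3, and absorb the powers of $L$. □

*Proof of Theorem 2* Use Lemma 4.1 with $R=m^{1/2-\alpha}L$. If $q_k>1/2$, then $M_k\ge R/2$. By (5), these indices contribute $\mathcal O(1)$ to the sum in (11).

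If $q_k\le1/2$, then (10) gives $(1-q_k)f-h_k=r_k-q_kr_m$. Hence

$$K(f,k^{-1/2})\le3e_k+2k^{-1/2}M_k.$$

For any $A>0$, the hypotheses now imply $M_k\ge Ak^{1/2-\alpha}$ once $k\ge k_A$, with $k_A$ independent of $m$. By (5), the sum in (11) is at most $C_A+CA^{-1}L$, where $C$ is independent of $A$. Taking $A$ large completes the proof. □

To prove Theorem 3, we first construct sequences with prescribed step lengths and rescaling factors.

**Lemma 4.4** *There is an absolute constant $\eta_0\in(0,1/10)$ with the following property. Let $\Lambda,G:(0,1]\to(0,\infty)$, where $\Lambda$ is $\eta_0$-Lipschitz, $v+G(v)$ is nondecreasing, and*

$$\Lambda(v)\le\eta_0\min\{v,G(v)\},\qquad \frac{\Lambda'(v)}{\Lambda(v)}\ge-\frac{2}{3G(v)}\quad\text{for a.e. }v.\tag{15}$$

*Then there are $\mathcal H$, a dictionary $\mathcal D=\{\pm\varphi_k\}_{k\ge1}$ and $f$ such that the sequence defined by (2) has properties (a)–(c) below. Here $v_k=e_k^2$, $a_k=v_{k-1}-v_k$, $G_k=G(v_{k-1})$ and $S_k=s_1\cdots s_k$.*

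*(a) We have $v_1=1$ and $v_k\downarrow0$. For $k\ge2$,*

$$\lambda_k=\Lambda(v_{k-1}),\qquad\lambda_k^2\le a_k\le2\lambda_k^2,\qquad s_k=1+a_k/G_k.$$

*(b) Let $i\ge0$ and $k\ne i+1$. Either $|\langle r_i,\varphi_k\rangle|<\lambda_{i+1}$, or else $1\le i<k-1$, $v_i>v_{k-1}+G_k$ and*

$$|\langle r_i,\varphi_k\rangle|\le\Big(1+\frac{8\lambda_k^2}{G_k^2}\Big)\frac{\lambda_k}{G_k}\,(v_i-v_{k-1}-G_k).\tag{16}$$

*(c) Let $l\ge2$, and suppose $\lambda_k/G_k\le1/(2S_l)$ for all $k>l$. Then $\|f-h\|^2\le\min\{1,G_l\}/16$ implies $\|h\|_{\mathcal A_1}\ge S_l/2$.*

*Proof* All constants in this proof are absolute, and $\eta_0$ is sufficiently small.

*Step 1: The scalars.* Put $v_0=2$, $v_1=a_1=\lambda_1=1$ and $\gamma_1=\beta_1=0$. For $k\ge2$ put $\lambda_k=\Lambda(v_{k-1})$ and choose $a_k\in[\lambda_k^2,2\lambda_k^2]$ so that

$$v_k=v_{k-1}-a_k,\qquad\gamma_k=\frac{a_k}{G_k+a_k},\qquad a_k=\lambda_k^2+\gamma_k^2(2-v_k).\tag{17}$$

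The last term lies between $0$ and $8\lambda_k^4/G_k^2\le\lambda_k^2$. So a solution exists by continuity, and $a_k\le\lambda_k^2(1+8\lambda_k^2/G_k^2)$. We have $v_k>v_{k-1}/2$, and $v_k\to0$ since $\Lambda$ is positive and continuous.

Set $\beta_k=a_k-\lambda_k^2/(1-\gamma_k)$. Then $(1-\gamma_k)\beta_k=\gamma_k(\gamma_k(2-v_k)-a_k)$. Consequently

$$\gamma_k\le2\eta_0\lambda_k,\qquad|\beta_k|\le8\eta_0a_k\lambda_k/G_k\le8\eta_0^2a_k.\tag{18}$$

Let $J_k=(v_k,v_{k-1})$. Since $a_k\le\lambda_k$, the Lipschitz condition gives, for $k\ge2$,

$$|\Lambda(v)/\lambda_k-1|\le2\eta_0\quad\text{if }\operatorname{dist}(v,J_k)\le\lambda_k.\tag{19}$$

*Step 2: The space.* Let $\mathcal H$ consist of the functions in $L^2(0,2)$ that are constant on each $J_k$. For $j\ge2$, let $D_j^+\xi$ be the value of $\xi$ on $J_j$ minus its mean over $(v_{j-1},v_{j-1}+\lambda_j)$. Define $D_j^-\xi$ in the same way, using $(v_j-\lambda_j,v_j)$. Put

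$$\langle\xi,\zeta\rangle=\int_0^2\xi\zeta-\sum_{j\ge2}\beta_j\big(D_j^+\xi\,D_j^-\zeta+D_j^-\xi\,D_j^+\zeta\big).$$

On $J_j$ we have $|D_j^\pm\xi|\le3\xi^*$, where $\xi^*$ is the uncentered Hardy–Littlewood maximal function. By (18) and the maximal inequality $\int(\xi^*)^2\le C\int\xi^2$, this form is an inner product with $\frac12\int\xi^2\le\|\xi\|^2\le2\int\xi^2$.

Let $f=1$ and $f_k=\mathbf 1_{(v_k,2)}$, and put $\chi_j(k)=(1-\operatorname{dist}(v_k,J_j)/\lambda_j)_+$. Then $D_j^\pm f=0$. The pair $(D_j^+f_k,D_j^-f_k)$ equals $(-\chi_j(k),0)$ for $k<j$ and $(0,\chi_j(k))$ for $k\ge j$. It follows that $\langle f,f_k\rangle=\|f_k\|^2=2-v_k$, that $\|r_k\|^2=v_k$, and that

$$\langle r_i,f_k\rangle=(v_i-v_k)_+-\sum_{\min(i,k)<j\le\max(i,k)}\beta_j\chi_j(i)\chi_j(k).\tag{20}$$

Define $d_k=(1-\gamma_k)f_k-f_{k-1}$ and $\varphi_k=d_k/\lambda_k$. By (17) and (20),

$$\langle r_{k-1},d_k\rangle=(1-\gamma_k)(a_k-\beta_k)=\lambda_k^2,\qquad\|d_k\|^2=\gamma_k^2(2-v_k)+2\lambda_k^2-a_k=\lambda_k^2.$$

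Thus the $\varphi_k$ are unit vectors. They have the same span as the $f_k$, which is dense. Formula (2) gives $\hat f_k=(1-\gamma_k)f_k$ and $s_k=1/(1-\gamma_k)$, so it reproduces the $f_k$. This proves (a).

*Step 3: The correlations.* Fix $k$. For $j\ge2$, $j\ne k$, put $c_j=\chi_j(k-1)-(1-\gamma_k)\chi_j(k)$. Then $|c_j|\le C\lambda_k$. This is clear for $k=1$. For $k\ge2$ we have $|c_j|\le a_k/\lambda_j+\gamma_k$, and $c_j\neq0$ forces $\lambda_j\ge\lambda_k/2$ by (19).

If $i=0$ and $k\ge2$, then $|\langle f,d_k\rangle|=|a_k-\gamma_k(2-v_k)|<\lambda_k$, as required.

If $i\ge k$, then (20) gives

$$\langle r_i,d_k\rangle=\beta_k\chi_k(i)+\sum_{k<j\le i}\beta_j\chi_j(i)c_j.$$

When $j\ge2$ and $\chi_j(i)\ne0$, (19) shows that $\lambda_j\le2\lambda_{i+1}$ and that $J_j$ lies within $4\lambda_{i+1}$ of $v_i$. By (18), $|\langle r_i,\varphi_k\rangle|\le C\eta_0^2\lambda_{i+1}<\lambda_{i+1}$.

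Now let $1\le i<k-1$. Put $\Delta=v_i-v_{k-1}$ and $z=\Delta/G_k$. By (20),

$$\langle r_i,d_k\rangle=\gamma_kG_k(1-z)-(1-\gamma_k)\beta_k\chi_k(i)+\sum_{i<j<k}\beta_j\chi_j(i)c_j.\tag{21}$$

A nonzero term in the sum requires $\Delta\le2\lambda_j+a_j\le4\lambda_k$. Hence only the first term of (21) remains when $\Delta>4\lambda_k$. For $z>1$ this yields (16), since $\gamma_k\le a_k/G_k$.

For $0<z\le1$ we claim that

$$|\langle r_i,d_k\rangle|\le\lambda_k^2(1-z)(1+C\eta_0z).\tag{22}$$

Note that $\gamma_kG_k=\lambda_k^2+(1-\gamma_k)\beta_k$. If $\Delta>4\lambda_k$, then (18) gives $|\beta_k|\le4\eta_0\lambda_k^2z$, and (22) follows.

If $\Delta\le4\lambda_k$, then $z\le4\eta_0$ and $|1-z-\chi_k(i)|\le2\Delta/\lambda_k$. For $i<j<k$ we have $\lambda_j\le2\lambda_k$, and the monotonicity of $v+G(v)$ gives $G_j\ge G_k-\Delta\ge G_k/2$. Since $\sum_{i<j<k}a_j=\Delta$, (18) and (21) give

$$|\langle r_i,d_k\rangle-\lambda_k^2(1-z)|\le\frac{2\Delta|\beta_k|}{\lambda_k}+C\lambda_k\sum_{i<j<k}|\beta_j|\le C\eta_0\lambda_k^2z.$$

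This proves (22). For $z=1$ the correlation vanishes. For $z<1$, (15) yields

$$\log\frac{\lambda_k}{\lambda_{i+1}}\le\frac23\int_0^\Delta\frac{dv}{G_k-v}=-\frac23\log(1-z).$$

Thus $|\langle r_i,\varphi_k\rangle|\le\lambda_{i+1}(1-z)^{1/3}(1+C\eta_0z)<\lambda_{i+1}$, and (b) is proved.

*Step 4: A separating functional.* With $S_0=0$, define

$$\psi(\xi)=\sum_{k=1}^l(S_k-S_{k-1})\,\xi|_{J_k}.$$

Then $\psi(f)=S_l$, $\psi(\varphi_1)=1$, and $\psi(\varphi_k)=0$ for $2\le k\le l$. For $k>l$ we have $|\psi(\varphi_k)|=S_l\gamma_k/\lambda_k\le2S_l\lambda_k/G_k\le1$. Hence $\psi(h)\le\|h\|_{\mathcal A_1}$.

Since $G_{k+1}\le G_k+a_k=s_kG_k$, the ratio $S_{k-1}/G_k=(S_k-S_{k-1})/a_k$ is nondecreasing for $k\ge2$. Therefore

$$\|\psi\|^2\le2\sum_{k=1}^l\frac{(S_k-S_{k-1})^2}{a_k}\le2\Big(1+\frac{S_l^2}{G_l}\Big)\le\frac{4S_l^2}{\min\{1,G_l\}}.$$

Now (c) follows from $\psi(h)\ge S_l-\|\psi\|\,\|f-h\|$. □

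*Proof of Theorem 3* We define $\Lambda$ and $G$ in stages on intervals $(P_{j+1},P_j]$. In each stage the steps shrink as the squared error approaches a level $Q_j$, and then grow again. Both phases increase the product of the rescaling factors.

*Step 1: The stages.* Put

$$\tau_j=(1+1/j)\sup_{k\ge j}t_k\in(0,2],\qquad\sigma_j=\frac1{(1+1/j)\tau_j}.$$

Then $\sigma_j\to1/t$. Start with $P_1=1$ and $\eta_1=\eta_0/6$. Suppose $P=P_j$ and $\eta=\eta_j$ are given, and write $\tau=\tau_j$ and $b=b_j=\tau_j\eta_j$. For an integer $m=m_j$ put

$$Q=Q_j=\omega(m)/m,\qquad w=w_j=1/(b^2m).$$

Choose $m$ so large that

$$w\le Q\le P/(j+1),\qquad \mathrm e^{-5}(Pb^2/2)^{\sigma_j}\,b^2\,m^{1/j}\ge16.\tag{23}$$

On $[Q,P]$ let $G$ be affine with $G(Q)=\tau w$ and $G(P)=\tau P$, and let $\Lambda=\eta G$. The slope $\bar\tau$ of $G$ lies in $[\tau,1/\sigma_j]$. For $0<v\le Q$ put

$$G^{\circ}(v)=\tau w+Q-v,\qquad\Lambda^{\circ}(v)=bw\,\frac vQ\Big(\frac{G^{\circ}(v)}{\tau w}\Big)^{2/3}.$$

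Since $\tau w\le G^\circ\le3Q$, we have

$$\frac{bw}{Q}\,v\le\Lambda^{\circ}(v)\le\eta\min\{3v,G^{\circ}(v)\},\qquad(\log\Lambda^{\circ})'=\frac1v-\frac2{3G^{\circ}}.\tag{24}$$

Let $\bar S_j=\exp(1/\min_{i\le j}\tau_iw_i)$ and

$$\eta_{j+1}=\min\{bw/(4Q),\,1/(2\bar S_j)\}.$$

Then $\eta_{j+1}\le b/4\le\eta/2$ and $b_{j+1}\le bw/(2Q)$. Choose $N_{j+1}$ with $\omega(N_{j+1})\ge b_{j+1}^{-2}$, and put

$$P_{j+1}^*=\min\{Q/4,\,1/N_{j+1}\},\qquad P_{j+1}=\frac{b_{j+1}P_{j+1}^*}{3\eta}<P^*_{j+1}.$$

On $(P_{j+1},Q]$ set

$$G=G^{\circ},\qquad\Lambda(v)=\min\{\Lambda^{\circ}(v),\,3\eta v^2/P_{j+1}^*\}.$$

By (24), $\Lambda=\Lambda^\circ$ on $[P_{j+1}^*,Q]$. At $P_{j+1}$ the minimum equals $b_{j+1}P_{j+1}$, so $\Lambda$ is continuous across stages. In stage $j$ it is $6\eta_j$-Lipschitz and satisfies (15). The function $v+G(v)$ increases on $[Q,P]$, equals $Q+\tau w$ on $(P_{j+1},Q]$, and is at most $3P_{j+1}<Q$ at $P_{j+1}$. Thus Lemma 4.4 applies. By induction on $j$, we also have

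$$\Lambda(v)\ge b_jv\quad(v\ge P_j),\qquad\Lambda(v)\ge b_j(v-Q_j+w_j)\quad(v\ge Q_j).\tag{25}$$

*Step 2: The selection rule.* Only the pairs in (16) need checking. Let $v_{k-1}\in(P_{j+1},P_j]$. Then $\lambda_k/G_k\le\eta_j$ and $v_{k-1}+G_k\ge Q_j$. Since $8\eta_j^2<1/j$,

$$|\langle r_i,\varphi_k\rangle|<(1+1/j)\eta_j(v_i-Q_j).$$

If $i+1\ge j$, then $t_{i+1}|\langle r_i,\varphi_k\rangle|<b_j(v_i-Q_j)\le\lambda_{i+1}$ by (25).

If $i+1<j$, then $v_i\ge2^{1-i}\ge P_{j-1}$. So $|\langle r_i,\varphi_k\rangle|<2\eta_jv_i\le b_{j-1}v_i\le\lambda_{i+1}$.

Hence (1) holds. All the inequalities are strict, so the run is unique when $t_k\equiv1$.

*Step 3: The rate.* By (19), $\int_{J_k}\Lambda^{-2}\ge1/4$ for $k\ge2$. Therefore $k\le8\int_{v_k}^1\Lambda^{-2}$. Let $P_{j+1}^*<v_k\le P_j^*$ with $j\ge2$; this covers all large $k$.

If $v_k\ge2Q$, then $\Lambda(v)\ge bv/2$ on $[v_k,1]$. Hence $kv_k\le32b^{-2}\le32\omega(N_j)$. Also $v_k\le1/N_j\le\omega(N_j)/N_j$.

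If $v_k<2Q$, we use

$$\int_Q^1\Lambda^{-2}\le m,\qquad\int_{Q/2}^Q\Lambda^{-2}\le12\tau m,\qquad\Lambda(v)^2\ge\frac{v^2}{2\tau mQ}\quad(P_{j+1}^*\le v\le Q/2).$$

The first bound follows from (25), and the other two from the formula for $\Lambda^\circ$. They give $kv_k\le CmQ=C\omega(m)$.

In both cases there is an integer $N$ with $kv_k\le C\omega(N)$ and $v_k\le2\omega(N)/N$. Using the first inequality for $k\ge N$ and the second for $k<N$, we obtain (i).

*Step 4: The growth.* Fix $j$. Let $k_1<k_2<l$ be the first indices at which $v_k$ is at most $P$, $Q$ and $P_{j+1}$, respectively.

For $k_1<k\le k_2$ put $z_k=a_k/G_k$. Then $z_k\le4\eta^2$ and $z_k^2\le2\eta^2a_k$, so $\sum z_k^2\le1$. Since $\bar\tau\le4$,

$$\log s_k\ge-\bar\tau^{-1}\log(1-\bar\tau z_k)-5z_k^2.$$

If $\tilde G$ is the affine extension of $G|_{[Q,P]}$, then $1-\bar\tau z_k=\tilde G(v_k)/\tilde G(v_{k-1})$. We have $\tilde G(v_{k_2})\le\tau w$, and $\tilde G(v_{k_1})\ge\tau P/2$ by (19). Thus

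$$S_{k_2}/S_{k_1}\ge\mathrm e^{-5}\big(P/(2w)\big)^{\sigma_j}.\tag{26}$$

For $k_2<k<l$ we have $s_k=G_{k+1}/G_k$. By (19), $a_{k_2}\le8\Lambda(Q)^2\le\tau w$, so $G_{k_2+1}\le2\tau w$. Also $v_{l-1}\le2P_{j+1}\le Q/2$, so $G_l\ge Q/2$. Hence

$$S_l/S_{k_2}\ge Q/(8w)=b^2\omega(m)/8.$$

Combining this with (23) and (26), we get $S_l\ge2m^{\sigma_j-1/j}\omega(m)$.

On the other hand, $S_l\le\exp(\sum_{k=2}^la_k/G_k)\le\bar S_j$. Thus $\lambda_k/G_k\le\eta_{j+1}\le1/(2S_l)$ for $k>l$. Lemma 4.4(c) now gives (9) for $m=m_j$ with exponent $\sigma_j-1/j$. Letting $j\to\infty$ proves (ii). □

**Remark 1** The exponent $1/t$ for $V_m$ is sharp already on $\mathcal A_1$. Let $t_k\equiv t$. For $f\in\mathcal A_1$, (6) and (8) give $V_m=\mathcal O(m^{1/t+\varepsilon})$.

Conversely, apply Lemma 4.4 with $G(v)=\tau v$ and $\Lambda=\eta G$, where $\eta$ is small and $\tau=(1+9\eta^2)t$. Then (1) holds by (b), and $v_m=\mathcal O(1/m)$ by (a). The computation leading to (26) gives $V_m\ge S_m\ge cm^{1/\tau}$. Since $\lambda_k\le(s_k-1)/\eta$ and $1\le s_k\le2$ for $k\ge2$, backward induction gives $\|h_k\|_{\mathcal A_1}\le2/\eta$ in (10) for $k\ge1$. Letting $m\to\infty$ and then $k\to\infty$ shows that $f\in\mathcal A_1$.

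## 5 Inverse theorems and learning rates

From $K(f,u)\le e_m+uV_m$ we obtain, for $\alpha,\kappa>0$,

$$e_m=\mathcal O(m^{-\alpha}),\quad V_m=\mathcal O(m^{\kappa})\quad\Longrightarrow\quad K(f,u)=\mathcal O(u^{\alpha/(\alpha+\kappa)}).\tag{27}$$

**Corollary 5.1** *Let $t=\liminf t_k>0$. The following hold for every dictionary and every run.*

*(i) If $e_m=\mathcal O(m^{-\alpha})$ with $0<\alpha\le1/2$, then $K(f,u)=\mathcal O(u^\theta)$ for all $\theta<\alpha/(1-\alpha+\mathrm e/t)$. In particular, the run converges at a polynomial rate if and only if $f\in\mathcal B_p$ for some $p<2$.*

*(ii) If $e_m\le m^{-1/2+o(1)}$, then $f\in\mathcal B_p$ for all $p>(2+t)/(1+t)$.*

*(iii) If $e_m=\mathcal O(m^{-1/2})$, then $f\in\mathcal B_p$ for all $p>1$.*

*(iv) If $K(f,u)=u^{\theta+o(1)}$ with $0<\theta<1$, then $\sup\{\alpha:e_m=\mathcal O(m^{-\alpha})\}=\theta/2$.*

*Proof* Theorem 1 applies with any positive number smaller than $t$. In (i) we have $\Omega_m=\mathcal O(m^{1-2\alpha})$, and we use (7) and (27). The reverse implication follows from (6). In (ii) we have $\Omega_m=m^{o(1)}$, so (8) and (27) give every $\theta<t/(2+t)$.

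For (iii), the monotone function $K(f,u)/u$ is either bounded or tends to infinity as $u\to0$. In the first case there is nothing to prove. In the second, apply Theorem 2 and (27).

In (iv), the supremum is at least $\theta/2$ by (6). Suppose $e_m=\mathcal O(m^{-\alpha})$ with $\theta<2\alpha\le1$. Then Theorem 2 and (27) give $K(f,u)=\mathcal O(u^{\theta'})$ for all $\theta'<2\alpha$, a contradiction. □

**Corollary 5.2** *Let $t=\limsup t_k\in[0,1]$.*

*(i) For each $0<\alpha<1/2$, there are a dictionary, a target and a run with $e_m=\mathcal O(m^{-\alpha})$ such that $K(f,u)=\mathcal O(u^\theta)$ fails for every $\theta>\alpha/(1-\alpha+1/t)$.*

*(ii) For each positive sequence $L_m\to\infty$, there are a dictionary, a target and a run with $e_m=\mathcal O(L_mm^{-1/2})$ such that $f\notin\mathcal B_p$ for every $p<(2+t)/(1+t)$.*

*Proof* By (9), for each $\sigma<1/t$ and infinitely many $m$,

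$$K(f,u)\ge\Big(\frac{\omega(m)}{32m}\Big)^{1/2}\quad\text{at}\quad u=m^{-\sigma-1/2}\omega(m)^{-1/2}.$$

For (i), take $\omega(m)=m^{1-2\alpha}$. For (ii), take

$$\omega(m)=\inf_{k\ge1}\big(\min\{L_k^2,\log 3k\}\max\{1,m/k\}\big).$$

This sequence is admissible in Theorem 3 and is at most $\min\{L_m^2,\log3m\}$. □

For a convergent weakness sequence with limit $t$, the critical index is therefore exactly $(2+t)/(1+t)$. The characterization of polynomial convergence in Corollary 5.1(i) holds for all dictionaries and runs if and only if $t>0$.

We now return to regression. The constant in (7) does not depend on the dictionary, so the bound can be used in the empirical inner product.

**Theorem 4** *In the setting of Sect. 2.2, assume $f_\rho\ne0$, $\sup_j\|g_j\|_\infty<\infty$ and $t=\inf t_k>0$. Fix $r>0$. The following are equivalent.*

*(a) $f_\rho\in\mathcal B_{p,r}$ for some $p<2$.*

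*(b) There are $\gamma>0$ and stopping indices $k_n=k_n(\mathbf z)\le n$ such that*

$$\liminf_{n\to\infty}\operatorname{Prob}\{\|f_{\mathbf z,k_n}-f_\rho\|\le n^{-\gamma}\}>0.$$

*If they hold, the $k_n$ can be chosen nonrandom and so that the probability tends to $1$.*

*Proof* Let $N=\lfloor n^a\rfloor$. Let $E_n$ be the event that, for all $g,g'\in\mathcal D_N$,

$$|\langle g,g'\rangle_n-\langle g,g'\rangle|\le n^{-1/4},\qquad|\langle y,g\rangle_n-\langle f_\rho,g\rangle|\le n^{-1/4}.$$

Hoeffding's inequality and a union bound give $\operatorname{Prob}(E_n)\to1$. On $E_n$, for large $n$, all the norms $\|g\|_n$ lie in $[1/2,2]$. Also $\lambda_1$ is bounded below, because $\langle f_\rho,g_j\rangle\ne0$ for some fixed $j$. Since $\|y\|_n\le B$, (7) yields

$$\|f_{\mathbf z,k}\|_{\mathcal A_1(\mathcal D_N)}\le Ck^\kappa\quad(k\ge1),\qquad\kappa=2+\mathrm e/t.\tag{28}$$

Assume (b). For each large $n$, the event in (b) meets $E_n$. This gives $h_n\in\operatorname{Span}\mathcal D_N$ with $\|f_\rho-h_n\|\le n^{-\gamma}$ and $\|h_n\|_{\mathcal A_1(\mathcal D_N)}\le Cn^\kappa$. Approximating $h_n$ by zero in the smaller truncations, we see that $\|h_n\|_{\mathcal A_{1,r}}\le Cn^{\kappa+ar}$. As in (27), (a) follows with $\theta=\gamma/(\gamma+\kappa+ar)$.

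Assume (a), and let $k=\lfloor n^c\rfloor$ with $c=\min\{1/(16\kappa),ar\}$. Since $k^{1/2}N^{-r}\le C$, the definition of $\mathcal B_{p,r}$ provides $h\in\operatorname{Span}\mathcal D_N$ with

$$\|h\|_{\mathcal A_1(\mathcal D_N)}\le Ck^{(1-\theta)/2},\qquad\|f_\rho-h\|\le Ck^{-\theta/2}.$$

On $E_n$, (6) gives $\|y-f_{\mathbf z,k}\|_n^2\le\|y-h\|_n^2+Ck^{-\theta}$. On the same event, if $\|g\|_{\mathcal A_1(\mathcal D_N)}\le V$, then $\|y-g\|_n^2-\|y\|_n^2$ differs from $\|f_\rho-g\|^2-\|f_\rho\|^2$ by at most $(V^2+2V)n^{-1/4}$. Applying this to $h$ and $f_{\mathbf z,k}$ and using (28), we obtain

$$\|f_{\mathbf z,k}-f_\rho\|^2\le Ck^{-\theta}+Ck^{2\kappa}n^{-1/4}\le C(n^{-c\theta}+n^{-1/8}).$$

This proves (b) and the last assertion. □

**Remark 2** These results place the RPGA strictly between the PGA and the OGA. Unlike the OGA [10], it obeys a coefficient bound that is uniform over dictionaries. Unlike the PGA, it can converge much faster than the class $\mathcal B_p$ of the target predicts. For the target in Corollary 5.2(ii) with $t_k\equiv1$, the RPGA has rate $m^{-1/2+o(1)}$. By the argument for (27), no approximants with $\mathcal A_1$ norms $\mathcal O(m^\sigma)$, $\sigma<1$, attain that rate.

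Three points are not settled here. For $\alpha<1/2$, the best exponent in Corollary 5.1(i) has the form $\alpha/(1-\alpha+c/t)$, and we have located $c$ only in $[1,\mathrm e]$, with $c\to1$ as $\alpha\to1/2$ by (8). We have not decided membership in $\mathcal B_p$ at the critical index itself. Finally, Theorem 4 concerns the iterates $f_{\mathbf z,k}$, and we do not know whether (b) still implies (a) when they are clipped to $[-B,B]$ as in [1, 7].
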